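# Students That Outperform Their Bayesian Teachers: Exact Risk and Guidelines

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian neural networks have been observed to be better teachers for knowledge distillation (KD) than deterministic networks. We compute the student's generalization error when the teacher is the posterior learned from $n$ labels, for all real-analytic architectures that can represent the true class probabilities. Convexity, identifiability and the Polyak–Łojasiewicz (PL) condition are not assumed. The teacher's excess risk is known to be $\lambda/n$ to leading order, where $\lambda$ is its learning coefficient. We prove that a single distilled network has excess risk $(\lambda-\kappa)/n$, where $\kappa/n$ is the distillation loss that it cannot remove. This is also an upper bound at every stationary point whose loss is within a fixed constant of the minimum. It is approached with a number of single-sample teacher queries that does not depend on $n$. For over-parameterized two-layer tanh networks with enough inputs, $\kappa>0$, so the student strictly outperforms the Bayes predictive distribution. For deep tanh students with $d$ parameters and a fixed target, a Bayesian teacher yields leading error $O(\sqrt d)/n$. One-hot labels and maximum-likelihood teachers of the student's architecture yield $\Omega(d)/n$.

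## 1 Introduction

In KD, a student network is fitted to the class probabilities predicted by a teacher (Hinton et al., 2015). Morad, Shlezinger and Eldar (2026) studied how these targets affect stochastic gradient descent (SGD). They modeled the teacher as the true Bayes class probability (BCP) plus zero-mean noise, showed that less noise gives better convergence bounds, and recommended Bayesian teachers. In their experiments, such teachers produce better students, the students often surpass the teachers, and one posterior sample per query works almost as well as many.

Their theory does not determine whether a Bayesian teacher produces a better student. The error of a teacher learned from finite data is a fixed function, which SGD cannot average away. Moreover, in regular models, Bayesian and maximum-likelihood prediction have the same leading risk. A first-order Bayesian advantage arises in *singular* models, such as over-parameterized networks (Watanabe, 2009). There it is obtained by averaging many different networks, and the average generally lies outside the model. The question is how much of this advantage survives compression into one network.

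**Contributions.** We show that all of it survives, and that compression can add to it.

1. We express the risk of a trained analytic student through one functional of the errors in its targets, which may be biased and dependent (Theorem 1).
2. Our main result is the exact leading risk under a Bayesian teacher, for every distillation weight. Pure distillation gives $(\lambda-\kappa)/n$, and we characterize when $\kappa>0$ (Theorem 2). A maximum-likelihood teacher of the student's architecture gives no first-order gain over one-hot labels (Theorem 3).
3. We prove that two-layer students strictly beat their Bayesian teachers (Theorem 4), and establish a $\sqrt d$ versus $d$ separation for deep students (Theorem 5).

## 2 Related Works

**Statistical Theory of KD.** Menon et al. (2021) and Dao et al. (2021) bound the student's risk in terms of the teacher's distance from the BCP. Morad et al. (2026) analyze SGD under strong quasi-convexity or the PL condition. Xie et al. (2026) show that, in generalized linear models, distillation improves SGD without changing its limit. We treat singular networks, where the choice of teacher changes the leading statistical error.

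**Singular Learning Theory.** Watanabe (2001, 2009, 2010) obtained the Bayes risk $\lambda/n$ by resolution of singularities. The normal form, the scaling limits of the prior and posterior, and the volume bounds on $\lambda$ used below follow his methods. The description of maximum likelihood by a Gaussian supremum is also known (Dacunha-Castelle and Gassiat, 1997; Fukumizu, 2003; Watanabe, 2009). These results are usually read as a reason to prefer Bayesian averaging to point estimates (Murfet et al., 2020). We determine the risk of the point estimate obtained by distilling that average.

**Projecting a Teacher onto a Model.** Distillation of posterior predictions was proposed as a computational device (Korattikara et al., 2015). In regular curved families, the predictive distribution improves on plug-in estimates at second order (Komaki, 1996; Okudo and Komaki, 2019). We find a first-order effect of the opposite sign. Charikar et al. (2024) relate the student's gain to its misfit through a Pythagorean inequality for convex classes. Mulgund and Pabbaraju (2025) extend this to Bregman losses and large mixtures. Theorem 1 obtains such a relation, with equality to leading order, at stationary points of an unmodified non-convex network.

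## 3 Analysis of Distillation from Learned Teachers

We first treat arbitrary targets, and then Bayesian and deterministic teachers. All proofs are in Appendix B.

### 3.1 Preliminaries

**Learning Framework.** Let $(x_i,y_i)$, $i\ge1$, be i.i.d., with one-hot labels $y_i\in\mathbb R^K$. The input distribution has compact support $\mathcal X\subset\mathbb R^D$, and the BCP is $p(x)=\mathbb E[y\mid x]$. The excess cross-entropy risk of a predictor $\phi$ is
$$G(\phi)=\mathbb E_x\,\mathrm{KL}(p(x)\,\|\,\phi(x)).$$
The student is $\phi_\theta=\operatorname{softmax}z(\cdot,\theta)$, $\theta\in\Theta$, and we write $G(\theta)=G(\phi_\theta)$. Given $m$ inputs and target probability vectors $q_i$, its training objective is
$$F(\theta)=-\frac1m\sum_{i=1}^m q_i\cdot\log\phi_\theta(x_i).$$

**Assumptions & Definitions.**

- *AS1 (Analyticity).* $\Theta\subset\mathbb R^d$ is a compact box with nonempty interior, and $z$ is real-analytic on a neighborhood of $\mathcal X\times\Theta$.
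- *AS2 (Expressiveness).* $\phi_{\theta^*}=p$ on $\mathcal X$ for some $\theta^*\in\Theta$, but not for every parameter.
- *AS3 (Bayesian teacher).* The teacher model $\psi_w$ satisfies AS1–AS2, possibly with another architecture. Its prior has a smooth positive density on its box.

AS1 allows any depth, the activations tanh, sigmoid, softplus and GELU, and softmax attention. The constants $c,C>0$, and those in $O(\cdot)$, depend only on the models, the prior and the data distribution.

Let $\mathcal H$ be the Hilbert space of functions $a:\mathcal X\to\mathbb R^K$ with $p\cdot a=0$, under the Fisher inner product
$$\langle a,a'\rangle=\mathbb E_x\sum_k p_k(x)a_k(x)a'_k(x).$$
The *residual* $r_\theta\in\mathcal H$ is $z(\cdot,\theta)-z(\cdot,\theta^*)$, centered by subtracting its $p(x)$-average from each coordinate. Teacher residuals $r_w$ are defined in the same way.

**Definition 1 (Tangent cone).** Let $\mathcal A$ be the set of limits of $r_\theta/\|r_\theta\|$ along sequences in $\Theta$ with $0<\|r_\theta\|\to0$. The student's tangent cone is $T=\{ta:t\ge0,\ a\in\mathcal A\}$. For a real function $S$ on $\mathcal A$, put
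$$h(S)=\sup_{a\in\mathcal A}\max\{S(a),0\}.$$
We identify a vector $b\in\mathcal H$ with the function $\langle b,\cdot\rangle$.

**Definition 2 (Trained student).** Let $\nabla^\circ F(\theta)$ be the gradient in those coordinates of $\theta$ that are not at an endpoint of their interval. We call $\theta$ *$\eta$-trained* if
$$F(\theta)\le\min_\Theta F+\delta\qquad\text{and}\qquad|\nabla^\circ F(\theta)|\le\eta^2 .$$
Here $\delta>0$ is the constant in Theorem 1. It does not depend on the sample sizes.

Global minimizers are $\eta$-trained for every $\eta$. So are stationary points with loss within $\delta$ of the minimum. SGD on an analytic objective, with bounded noise and step sizes proportional to $t^{-\beta}$, $2/3<\beta\le1$, converges almost surely to a stationary point whenever it stays bounded (Dereich and Kassing, 2021). Our results therefore cover such runs when they end in this sublevel set of $\Theta$.

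Finally, let $\langle\cdot,\cdot\rangle_m$ be the inner product with $\mathbb E_x$ replaced by the average over $x_1,\dots,x_m$. Set
$$\varepsilon_m=\sup|\langle a,a'\rangle_m-\langle a,a'\rangle|,\qquad \mathcal E_m=\{\varepsilon_m\le\delta\}.$$
The supremum is over the normalized nonzero residuals of the student and, when AS3 is assumed, of the teacher. Lemma 3 gives $\mathbb P(\mathcal E_m)\ge1-Ce^{-cm}$.

### 3.2 Supervision with Arbitrary Targets

The errors in the targets define the linear functional
$$S(a)=\frac1m\sum_{i=1}^m(q_i-p(x_i))\cdot a(x_i).$$
We measure its size by $N=\sup_{a\in\mathcal K}|S(a)|$, where $\mathcal K\supset\mathcal A$ is a fixed, uniformly bounded set of functions constructed in Appendix A.

**Theorem 1.** *Under AS1–AS2 there are $\delta,\gamma>0$ with the following property. For any inputs with $\varepsilon_m\le\delta$, any targets, any $\eta\ge N$ and any $\eta$-trained $\theta$,*
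$$G(\theta)=F(\theta^*)-F(\theta)+O(\mathcal R),\tag{1}$$
$$G(\theta)+F(\theta)-\min F=\tfrac12h(S)^2+O(\mathcal R),\tag{2}$$
*where $\mathcal R=\eta^2(\varepsilon_m+\eta^\gamma)$.*

To leading order, a teacher's error matters only through its largest correlation with a tangent direction of the student. One consequence applies to every teacher, including variational and Laplace approximations.

**Corollary 1.** *Let $B=\frac1m\sum_i\mathrm{KL}(p(x_i)\|q_i)$ be the teacher's excess risk on the student's inputs. If $\varepsilon_m\le\delta$, every $\sqrt B$-trained student satisfies*
$$G(\theta)\le\big(1+C\varepsilon_m+CB^{\gamma/2}\big)B.$$

### 3.3 Supervision with Bayesian Teachers

**Bayesian Targets.** Let $\Pi_n$ denote expectation under the teacher's posterior given the first $n$ labeled examples. The predictive distribution is $\Phi_n=\Pi_n\psi_w$. With distillation weight $\alpha$, the targets are
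$$q_i=(1-\alpha)y_i+\alpha\widehat\Phi_i .$$
Here $\widehat\Phi_i$ is either $\Phi_n(x_i)$ or the average of $\psi_w(x_i)$ over a fixed number of posterior draws, taken independently for each $i$. One draw is allowed. We consider two regimes:

- pure distillation, with $\alpha=1$ and any $m\ge1$;
- distillation on the training set, with $m=n$ and any $\alpha\in[0,1]$.

**Limiting Risk.** Let $\mathcal C\subset\mathcal H$ be the closure of the set of nonnegative multiples of teacher residuals. The following is a function-space form of Watanabe's volume asymptotics.

**Proposition 1.** *Under AS3 there are $\lambda>0$, an integer $M\ge1$ and a measure $\nu$ on $\mathcal C$ with the following properties. Let $\nu_n$ be the prior law of $\sqrt n\,r_w$, multiplied by $n^\lambda(\log n)^{1-M}$. Then $\int f\,d\nu_n\to\int f\,d\nu$ for every continuous $f$ with bounded support. Moreover,*
$$\nu(\|v\|\le\tau)=c\tau^{2\lambda}\quad(\tau>0),\qquad \nu_n(\|v\|\le\tau)\le C\tau^{2\lambda}\quad(\tau\ge1,\ n\ge2).$$

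The number $\lambda$ is the teacher's *learning coefficient*, or real log canonical threshold. We use the theorem of Watanabe (2009, 2010) that, under AS3,
$$\mathbb E\,G(\Phi_n)=\frac{\lambda+o(1)}n.\tag{3}$$

Let $\xi$ be the centered Gaussian process with $\mathbb E\,\xi(a)\xi(a')=\langle a,a'\rangle$. It has a continuous version on $T\cup\mathcal C$. Define
$$b(\xi)=\frac{\int v\,e^{\xi(v)-\|v\|^2/2}\,d\nu(v)}{\int e^{\xi(v)-\|v\|^2/2}\,d\nu(v)},$$
$$\sigma(\alpha)=\tfrac12\mathbb E\,h\big((1-\alpha)\xi+\alpha b(\xi)\big)^2,\qquad \kappa=\tfrac12\mathbb E\operatorname{dist}(b(\xi),T)^2 .$$

**Theorem 2.** *Let AS1–AS3 hold. In either regime, let $\hat\theta$ be any measurable choice of an $n^{-1/2}$-trained student. Then*
$$\mathbb E\Big[\big(G(\hat\theta)+F(\hat\theta)-\min F\big)\mathbf 1_{\mathcal E_m}\Big]=\frac{\sigma(\alpha)+o(1)+O(m^{-1/2})}{n},\tag{4}$$
*where $o(1)\to0$ as $n\to\infty$, uniformly in $m$. Furthermore:*

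*(i) $\sigma(1)=\lambda-\kappa$.*

*(ii) $\kappa>0$ if and only if the closed convex hull of $\operatorname{supp}\nu$ is not contained in $T$.*

*(iii) The coefficient $\kappa$ is the residual distillation loss:*
$$\mathbb E\Big[\mathbf 1_{\mathcal E_m}\min_\theta\frac1m\sum_{i=1}^m\mathrm{KL}\big(\Phi_n(x_i)\,\|\,\phi_\theta(x_i)\big)\Big]=\frac{\kappa+o(1)+O(m^{-1/2})}n .$$

If $m/\log n\to\infty$, the indicators can be dropped, since all losses are bounded. A minimizer of the pure distillation loss then satisfies
$$\mathbb E\,G(\hat\theta)=\frac{\lambda-\kappa+o(1)}{n},$$
and every other trained student does at least as well to leading order. For bounded $m$, (4) shows that $m$ single-sample queries come within $O(m^{-1/2})$ of this coefficient on $\mathcal E_m$, however large $n$ is.

This does not conflict with Bayes optimality. If $p$ is drawn from the teacher's prior, the student's average risk equals the teacher's *plus* their expected divergence. Theorem 2 concerns a fixed $p$. The BCPs for which the teacher has surplus units typically have prior probability zero.

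### 3.4 Supervision with Deterministic Teachers

Put $\mu=\sigma(0)=\frac12\mathbb E\,h(\xi)^2$. This is the coefficient of one-hot training, and it does not depend on the teacher.

**Theorem 3.** *Let AS1–AS2 hold, and let $\tilde\theta$ be a maximum-likelihood estimate in the student's model from $n$ examples. Take $m=n$ and $q_i=(1-\alpha)y_i+\alpha\phi_{\tilde\theta}(x_i)$. For every $\alpha\in[0,1]$, any minimizer $\hat\theta$ of $F$ satisfies*
$$\mathbb E\,G(\hat\theta)=\frac{\mu+o(1)}n .$$

## 4 Guidelines for Designing Teachers

### 4.1 Choosing the Teacher

**Rationale.** The comparison between the two teachers is now a comparison of $\lambda-\kappa$ with $\mu$. Suppose that teacher and student share a regular model, meaning that $\theta^*$ is unique and interior and has nonsingular Fisher information. Then $T$ is a $d$-dimensional subspace, $\kappa=0$, and $\lambda=\mu=d/2$, so neither teacher has a first-order advantage. Surplus units change this.

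Below, $K=2$, the logits are $(z,0)$, and $\mathcal X$ contains a neighborhood of the origin. Every parameter ranges over $[-R,R]$, and the true parameters lie in $(-R,R)$. The prior is any smooth positive density.

**Theorem 4 (Two-layer networks).** *Let teacher and student both be*
$$z(x)=\sum_{j=1}^Hc_j\tanh(w_j\cdot x),\qquad D\ge4H.$$
*Suppose that the true logit has $s<H$ units, with nonzero coefficients and linearly independent weight vectors. Then*
$$\lambda=\frac{sD+H}2,\qquad\kappa>0,\qquad\mu\ge\lambda+\frac{D-1}2\Big\lfloor\frac{H-s}2\Big\rfloor .$$

Thus a network distilled from the posterior of its own architecture has strictly smaller leading risk than the full predictive distribution.

A fully connected tanh network with biases and $L$ hidden layers of width $H$ has
$$d(H)=H(D+1)+(L-1)H(H+1)+H+1$$
parameters.

**Theorem 5 (Deep networks).** *Let the true logit, the student and the Bayesian teacher be such networks, of widths $s\ge1$, $H\ge s+2$ and $H'\ge s$. Then*
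$$\sigma(1)\le\frac{d(s)+((L-1)s+1)(H'-s)}2,\qquad\mu\ge\frac12\,d\Big(\Big\lfloor\frac{H-s}2\Big\rfloor\Big).$$

Fix the true network, with $L\ge2$, and let $H\to\infty$ with $H'=O(H)$. Writing $d=d(H)$, we get $\sigma(1)=O(\sqrt d)$ and $\mu\ge(\frac18-o(1))d$. The ratio between the two students' leading risks is therefore unbounded, although they have the same architecture and use the same labels.

### 4.2 Choosing the Distillation Weight

Morad et al. (2026) ask how to weight the teacher against the labels. For minimizers, Theorem 2 reduces this to minimizing $\sigma$.

**Corollary 2.** *The function $\sigma$ is convex on $[0,1]$. If $\lambda-\kappa<\mu$, every $\alpha>0$ improves on one-hot training. Every optimal weight satisfies $\alpha^*\ge1-2\sqrt{\lambda/\mu}$.*

For the deep networks above, the optimal weight tends to one as the width grows.

## 5 Conclusion

For expressive analytic networks and a fixed data distribution, distilling a Bayesian teacher loses nothing to first order. The part of the teacher that the student cannot fit is subtracted from the student's risk. In over-parameterized networks, one deterministic network can consequently beat its Bayesian teacher, and can beat the student of a maximum-likelihood teacher by an arbitrarily large factor.

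## Appendix A: Basic Facts and Lemmas

**Softmax expansions.** By compactness, all model probabilities are bounded away from zero and all residuals are bounded. For $p(x)\cdot r=0$, put $\Lambda_x(r)=\log\sum_kp_k(x)e^{r_k}$ and $|r|_x^2=\sum_kp_k(x)r_k^2$. With coordinatewise products, $\phi_\theta=p\,e^{r_\theta-\Lambda(r_\theta)}$. Uniformly for bounded $r$, Taylor's formula gives
$$c|r|_x^2\le\Lambda_x(r)=\tfrac12|r|_x^2+O(|r|_x^3),\qquad pe^{r-\Lambda_x(r)}-p=pr+O(|r|_x^2).\tag{5}$$

**Resolution of singularities.** We use Hironaka's theorem in the following form (Bierstone and Milman, 1997; Watanabe, 2009). Take finitely many analytic functions, none identically zero, on a connected neighborhood of a compact box. There is a proper analytic map $g$ from a manifold onto a smaller neighborhood, which is a diffeomorphism away from their zeros. Around each point of the manifold there are coordinates in which each function composed with $g$, and also $\det Dg$, is a monomial times a nonvanishing analytic function.

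The next three lemmas apply to any model satisfying AS1–AS2.

**Lemma 1 (Normal form).** *There are finitely many analytic charts $g:[0,1]^d\to\Theta$ whose images cover $\Theta$. In each chart,*
$$r_{g(u)}=t(u)\,a_u,\qquad t(u)=u^k\omega(u),\qquad\|a_u\|=1,$$
*where $k$ is a multi-index, $\omega$ is smooth and positive, and $a_u(x)$ is smooth in $(x,u)$. For a positive continuous density $\pi$,*
$$\int_\Theta f\pi\,d\theta=\sum_g\int_{[0,1]^d}f(g(u))\,u^l\beta(u)\,du,$$
*where each chart has a multi-index $l$ and a continuous $\beta\ge0$ with $\beta(0)>0$.*

*Proof.* The function $Q(\theta)=\|r_\theta\|^2$ is analytic near $\Theta$, because $z$ extends holomorphically to a neighborhood of the compact set $\mathcal X\times\Theta$. Resolve $Q$ together with the affine functions defining the faces of $\Theta$. Cover $g^{-1}(\Theta)$ by finitely many centered coordinate cubes, and take a partition of unity that is positive at their centers.

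The face functions have constant sign on each open orthant of a cube. Keep the orthants that map into $\Theta$, and reflect and rescale their closures to $[0,1]^d$. Their images are compact and contain a dense subset of $\Theta$, so they cover it. A change of variables gives the integral formula.

Since $Q\ge0$, the function $Q\circ g$ is $u^{2k}$ times a positive function. For $i<k_j$, the derivative $\partial_j^ir_{g(u)}$ vanishes in $\mathcal H$ on $\{u_j=0\}$. Otherwise $Q\circ g$ would vanish there to order less than $2k_j$. By continuity, this derivative vanishes at every $x\in\mathcal X$. Taylor's formula with integral remainder, applied in each variable, gives $r_{g(u)}=u^kA_u$ with $A$ smooth and $\|A_u\|>0$. Set $\omega=\|A_u\|$ and $a_u=A_u/\omega$. ∎

It follows that $\|r_\theta\|_\infty\le C\|r_\theta\|$. The directions $a_u$ form a compact set, and $\mathcal A=\{a_u:t(u)=0\}$, taken over all charts. Let $\mathcal K$ be the uniformly closed convex hull of all $\pm a_u$ and $\pm\partial_ja_u$.

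**Lemma 2 (Cone property).** *There are $\gamma\in(0,1]$ and $t_0>0$ such that the following hold for $0<t\le t_0$.*

*(a) If $\|r_\theta\|=t$, then $r_\theta-ta\in Ct^{1+\gamma}\mathcal K$ for some $a\in\mathcal A$.*

*(b) If $a\in\mathcal A$, then $r_\theta-ta\in Ct^{1+\gamma}\mathcal K$ for some $\theta\in\Theta$ with $\|r_\theta\|=t$.*

*(c) If $\|r_\theta\|=t$, there is $\zeta\in\mathbb R^d$, vanishing in every coordinate in which $\theta$ is at an endpoint, such that*
$$|\zeta|\le Ct^\gamma,\qquad\partial_\zeta r_\theta-r_\theta\in Ct^{1+\gamma}\mathcal K .$$

*Proof.* Let $1/\gamma$ be the largest $|k|=\sum_jk_j$ among the charts. Write $\theta=g(u)$. For small $t_0$, this chart has $k\ne0$. Among the indices with $k_j\ge1$, choose $j$ with $u_j$ smallest. Then $0<u_j^{|k|}\le u^k\le Ct$, so $0<u_j\le Ct^\gamma<1$. Replacing $u_j$ by zero changes $a_u$ by an element of $u_j\mathcal K$. This proves (a).

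For (c), put
$$\chi=\frac{t(u)}{\partial_jt(u)}=\frac{u_j}{k_j+u_j\partial_j\log\omega}\in(0,2u_j],\qquad\zeta=\chi\,\partial_jg(u).$$
The chain rule gives $\partial_\zeta r_\theta=r_\theta+\chi t\,\partial_ja_u$. The curve obtained by moving $u_j$ slightly in either direction stays in $\Theta$. Its velocity therefore vanishes in every coordinate that is at an endpoint.

For (b), write $a=a_u$ with $t(u)=0$, and let $u(s)=(1-s)u+s(1,\dots,1)$. Since $t(u(s))\ge cs^{|k|}$, continuity gives $s\le Ct^\gamma$ with $t(u(s))=t$. Finally, $a_{u(s)}-a_u\in Cs\mathcal K$. ∎

**Lemma 3 (Uniform moments).** *Fix the inputs. Let $e_1,\dots,e_m\in\mathbb R^K$ be independent and centered. For every $j>\max(d,2)$,*
$$\mathbb E\sup_{a\in\mathcal K}\Big|\frac1m\sum_ie_i\cdot a(x_i)\Big|^j\le C_jm^{-j/2}\max_i\mathbb E|e_i|^j .$$
*For i.i.d. inputs, $\mathbb E\,\varepsilon_m^j\le C_jm^{-j/2}$ for all $j\ge1$, and $\mathbb P(\varepsilon_m>\epsilon)$ is exponentially small in $m$ for each fixed $\epsilon>0$.*

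*Proof.* It suffices to take the supremum over the functions $a_u$ and their first derivatives in $u$. Sobolev's inequality bounds the supremum of a smooth function on the cube by the $L^j$ norms of the function and its gradient. Apply the Marcinkiewicz–Zygmund inequality at each $u$, and integrate. The same argument on products of two cubes bounds the high moments of $\varepsilon_m$, and Jensen's inequality gives the others. The tail bound follows from a finite uniform net of the directions and Hoeffding's inequality. ∎

## Appendix B: Detailed Proofs

### B.1 Proof of Theorem 1

All terms in (1) and (2) are bounded, so we may assume $\eta\le\eta_0$ for a small constant $\eta_0$. Take $\delta\le1/2$. Write $r=r_\theta$, $t=\|r\|$ and $\varepsilon=\varepsilon_m$. Since $p\cdot r=0$,
$$G(\theta)=\mathbb E_x\Lambda_x(r(x)),\qquad F(\theta)-F(\theta^*)=\frac1m\sum_i\Lambda_{x_i}(r(x_i))-S(r).$$
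By (5) and Lemma 1,
$$G(\theta)=\tfrac12t^2+O(t^3),\qquad F(\theta)-F(\theta^*)=\tfrac12t^2-S(r)+O(t^2(\varepsilon+t)),\tag{6}$$
$$F(\theta)-F(\theta^*)\ge ct^2-Nt.\tag{7}$$
For a trained student, (7) gives $t\le C(\eta_0+\sqrt\delta)$. We choose the constants so that this is at most $t_0$.

If $t=0$, (1) is immediate. Otherwise take $\zeta$ from Lemma 2(c). Using (5),
$$\partial_\zeta F=\frac1m\sum_i(\phi_\theta-p)(x_i)\cdot\partial_\zeta r(x_i)-S(\partial_\zeta r)=t^2-S(r)+O\big(t^2(\varepsilon+t^\gamma)+Nt^{1+\gamma}\big).$$
Also $|\partial_\zeta F|\le|\zeta|\,|\nabla^\circ F|\le C\eta^2t^\gamma$. Hence
$$S(r)=t^2+O\big(t^2(\varepsilon+t^\gamma)+\eta t^{1+\gamma}+\eta^2t^\gamma\big).\tag{8}$$
For small $\delta$ and $\eta_0$, the first error term is at most $t^2/2$. Since $|S(r)|\le\eta t$, it follows that $t^2\le C(\eta t+\eta^2)$, and so $t\le C\eta$. Now (8) reads $S(r)=t^2+O(\mathcal R)$. Substituting in (6) proves (1).

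To deduce (2), we show that
$$F(\theta^*)-\min F=\tfrac12h^2+O(\mathcal R),\qquad h=h(S)\le\eta.\tag{9}$$
A global minimizer has $t\le C\eta$. By Lemma 2(a), it satisfies $S(r)\le th+O(\mathcal R)$. So (6) bounds the left side of (9) above by $th-t^2/2+O(\mathcal R)\le h^2/2+O(\mathcal R)$.

The reverse bound is trivial if $h=0$. Otherwise choose $a\in\mathcal A$ with $S(a)=h$, and apply Lemma 2(b) with $t=h$. The resulting parameter has $S(r)=h^2+O(\mathcal R)$, and (6) completes the proof. ∎

### B.2 Proof of Corollary 1

We may assume that $B$ is small. Pinsker's inequality gives $h\le N\le C\sqrt B$. If $h>0$, choose $a\in\mathcal A$ with $S(a)=h$. For every positive vector $f$, Jensen's inequality gives
$$\mathrm{KL}(p\|q)\ge p\cdot\log f-\log(q\cdot f)\ge p\cdot\log f+1-q\cdot f .$$
Take $f=\mathbf 1-ha(x_i)$ and average over $i$. This yields $B\ge h^2-\frac12h^2(1+\varepsilon_m)-Ch^3$. Now apply (2) with $\eta=C\sqrt B$, where $C\ge1$. ∎

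### B.3 Proof of Proposition 1

Apply Lemma 1 to the teacher. Let $2\lambda$ be the minimum of $(l_j+1)/k_j$ over all charts and all indices with $k_j>0$. This is the usual definition of the learning coefficient. In a given chart, let $J$ be the set of indices attaining this minimum, and let $M$ be the largest $|J|$ among the charts.

Normalize $u^l\,du$ to a probability measure. The variables $-k_j\log u_j$, $j\in J$, are independent exponentials of rate $2\lambda$. Thus $\prod_{j\in J}u_j^{k_j}$ has distribution function $\Gamma_{|J|}$, where
$$\Gamma_i(s)=s^{2\lambda}\sum_{j=0}^{i-1}\frac{(2\lambda\log(1/s))^j}{j!}\quad(0<s<1),\qquad\Gamma_i(s)=1\quad(s\ge1).$$
Put $\vartheta=\prod_{j\notin J}u_j^{k_j}$. Then $\vartheta^{-2\lambda}$ is integrable, since $l_j-2\lambda k_j>-1$ for $j\notin J$. For $i\le M$ and $s<1$,
$$\frac{\Gamma_i(s/\vartheta)}{\Gamma_M(s)}\le\vartheta^{-2\lambda},\qquad\lim_{s\to0}\frac{\Gamma_i(s/\vartheta)}{\Gamma_M(s)}=\vartheta^{-2\lambda}\mathbf 1_{\{i=M\}} .$$
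Conditioning on the coordinates outside $J$ gives $\mathbb P(u^k\le s)\le C\Gamma_M(s)$. This proves the bound on $\nu_n$.

For $j\in J$ and $\epsilon>0$, the same calculation with $j$ removed gives $\mathbb P(u^k\le s,\ u_j>\epsilon)=o(\Gamma_M(s))$. By dominated convergence, the measures $\mathbf 1_{\{u^k\le s\}}u^l\,du/\Gamma_M(s)$ converge weakly to a finite measure $\rho_g$. It is zero if $|J|<M$. If $|J|=M$, it has a positive density on the face $\{u_J=0\}$.

Now put $s=\tau/\sqrt n$. The law of $(\sqrt n\,u^k,u)$, multiplied by $n^\lambda(\log n)^{1-M}$, converges vaguely to a positive multiple of $\tau^{2\lambda-1}d\tau\otimes\rho_g$. Multiply by $\beta(u)$, push forward by the proper map $(\tau,u)\mapsto\tau\omega(u)a_u$, and sum over the charts. The resulting limit $\nu$ is homogeneous of degree $2\lambda$. It is nonzero because $\beta(0)>0$. ∎

### B.4 Proof of Theorem 2

Write
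$$v=\sqrt n\,r_w,\qquad b_n=\Pi_nv,\qquad\xi_n(a)=\frac1{\sqrt n}\sum_{i\le n}(y_i-p(x_i))\cdot a(x_i).$$
Let $\mathcal U$ be the compact set of all directions $a_u$ of both models. By Lemma 3, $Z_n=\sup_{\mathcal U}|\xi_n|$ and the Lipschitz constants of $u\mapsto\xi_n(a_u)$ have bounded moments of every order. Together with the finite-dimensional central limit theorem, this gives $\xi_n\Rightarrow\xi$ in $C(\mathcal U)$. Functions on $\mathcal U$ are extended to the cones by positive homogeneity.

**Step 1: posterior moments.** The posterior law of $v$ is proportional to $e^{L_n(v)}\nu_n(dv)$, where
$$L_n(v)=\xi_n(v)-Q_n(v),\qquad Q_n(v)=\sum_{i\le n}\Lambda_{x_i}\big(v(x_i)/\sqrt n\big).$$
On $\{\varepsilon_n\le1/2\}$ and for $v\in\operatorname{supp}\nu_n$, (5) gives
$$c\|v\|^2\le Q_n(v)\le C\|v\|^2,\qquad Q_n(v)=\tfrac12\|v\|^2\big(1+O(\varepsilon_n+\|v\|/\sqrt n)\big).\tag{10}$$
Integrating over $\|v\|\le1$ shows that the normalizing constant is at least $ce^{-Z_n}$. If $\|v\|\ge C_1(1+Z_n)$ with $C_1$ large, then $L_n(v)\le-Z_n-c\|v\|^2/4$. The growth bound in Proposition 1 therefore gives
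$$\Pi_n\|v\|^j\le C_1^j(1+Z_n)^j+C\int\|v\|^je^{-c\|v\|^2/4}d\nu_n\le C_j(1+Z_n)^j .$$
The complementary event has exponentially small probability, and $\|v\|\le C\sqrt n$ always. Thus
$$\sup_n\mathbb E\,\Pi_n\|v\|^j<\infty\quad\text{for every }j.\tag{11}$$

**Step 2: the teacher's error.** Consider any deterministic sequence of samples along which $\varepsilon_n\to0$ and $\xi_n\to f$ in $C(\mathcal U)$. By (10) and Proposition 1, large $\|v\|$ contributes uniformly little to $\int e^{L_n}d\nu_n$ and $\int ve^{L_n}d\nu_n$. Closed bounded subsets of $\mathcal C$ are compact, and on them $L_n(v)\to f(v)-\|v\|^2/2$ uniformly. Hence $b_n\to b(f)$ in $\mathcal H$.

The map $f\mapsto b(f)$ is continuous by dominated convergence. Since $\xi_n$ is tight and $\varepsilon_n\to0$ in probability, we get $b_n-b(\xi_n)\to0$ in probability. Therefore
$$(\xi_n,b_n)\Rightarrow(\xi,b(\xi)),\tag{12}$$
and all moments of the norms are bounded.

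Averaging (5) over the posterior gives, uniformly in $x$,
$$\sqrt n(\Phi_n-p)=p\,b_n+O\big(n^{-1/2}\Pi_n\|v\|^2\big).\tag{13}$$
A second-order expansion of the divergence yields $nG(\Phi_n)=\frac12\|b_n\|^2+O(n^{-1/2}\Pi_n\|v\|^3)$. By (3), (11) and (12),
$$\mathbb E\|b(\xi)\|^2=2\lambda.\tag{14}$$

**Step 3: the student's risk.** For $a\in\mathcal A$, (13) gives
$$\sqrt n\,S(a)=(1-\alpha)\xi_n(a)+\alpha\langle b_n,a\rangle+\alpha\Delta(a),$$
$$\Delta(a)=\langle b_n,a\rangle_m-\langle b_n,a\rangle+\frac1m\sum_ie_i\cdot a(x_i)+O\big(n^{-1/2}\Pi_n\|v\|^2\big),$$
where $e_i=\sqrt n(\widehat\Phi_i-\Phi_n(x_i))$. Here we used that $m=n$ whenever $\alpha<1$.

Since $b_n$ is an average of rescaled teacher residuals, the difference of inner products is at most $\varepsilon_m\Pi_n\|v\|$ in absolute value. This holds pathwise, so reuse of the training inputs causes no difficulty. Given all inputs and labels, the $e_i$ are independent and centered, with $j$th moments at most $C_j\Pi_n\|v\|^j$. Lemma 3, (11) and Hölder's inequality give
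$$\Big\|\sup_{\mathcal A}|\Delta|\Big\|_{L^j}\le C_j(m^{-1/2}+n^{-1/2}),\qquad\|\sqrt n\,N\|_{L^j}\le C_j .$$

Apply Theorem 1 on $\mathcal E_m$ with $\eta=N+n^{-1/2}$. Then $n\,\mathbb E\mathcal R=O(m^{-1/2}+n^{-\gamma/2})$. The functional $h$ is $1$-Lipschitz in the supremum norm, so
$$\tfrac n2\,\mathbb E\,h(S)^2=\tfrac12\mathbb E\,h\big((1-\alpha)\xi_n+\alpha b_n\big)^2+O(m^{-1/2}+n^{-1/2}).$$
The first term on the right does not depend on $m$, and tends to $\sigma(\alpha)$ by (12). Inserting $\mathbf 1_{\mathcal E_m}$ on the left costs $O(\mathbb P(\mathcal E_m^c)^{1/2})=O(m^{-1/2})$. This proves (4).

**Step 4: parts (i) and (iii).** For $b\in\mathcal H$ and a unit vector $a$,
$$\min_{t\ge0}\|b-ta\|^2=\|b\|^2-\max\{\langle b,a\rangle,0\}^2 .$$
Hence $h(b)^2=\|b\|^2-\operatorname{dist}(b,T)^2$, and (14) gives (i).

For (iii), take $q_i=\Phi_n(x_i)$. The minimum in the statement equals
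$$\frac1m\sum_i\mathrm{KL}(q_i\|p(x_i))-\big(F(\theta^*)-\min F\big).$$
By (13), $n$ times the first term is $\frac12\|b_n\|^2+O(\varepsilon_m\Pi_n\|v\|^2+n^{-1/2}\Pi_n\|v\|^3)$. It contributes $\lambda$ in expectation, up to the stated errors. By (9) and Step 3, the second term contributes $\sigma(1)$.

**Step 5: part (ii).** Let $\mathcal D$ be the closed convex hull of $\operatorname{supp}\nu$. Since $b(\xi)\in\mathcal D$, the inclusion $\mathcal D\subset T$ implies $\kappa=0$.

Conversely, suppose $\kappa=0$. For each $a\in\mathcal H$, the function $\langle a,\cdot\rangle$ lies in the Cameron–Martin space of $\xi$, and hence in its support in $C(\mathcal U)$. Since $b$ is continuous and $T$ is closed, $b(a)\in T$.

Let $\tilde\nu=e^{-\|v\|^2/2}\nu$ and $\Psi(a)=\log\int e^{\langle a,v\rangle}d\tilde\nu$. Then $\nabla\Psi(a)=b(a)$. Take a bounded probability density $f$ with respect to $\tilde\nu$, and let $\bar v=\int vf\,d\tilde\nu$. Jensen's inequality gives
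$$\Psi(a)-\langle a,\bar v\rangle\ge-\log\|f\|_\infty\qquad\text{for all }a\in\mathcal H .$$
By Ekeland's variational principle, a differentiable function on $\mathcal H$ that is bounded below has gradients of arbitrarily small norm. Thus $\bar v$ is a limit of points $b(a)$, and $\bar v\in T$. These barycenters form a convex set whose closure contains $\operatorname{supp}\nu$. Hence $\mathcal D\subset T$. ∎

### B.5 Proof of Theorem 3

Theorem 2 with $\alpha=0$ gives $n\,\mathbb EG(\tilde\theta)\to\mu$. The Bayesian teacher plays no role in that case, so AS3 can be met by the student's model with a uniform prior.

Let $N_0$ be the value of $N$ for one-hot targets. On $\mathcal E_n$, (7) gives $\|r_{\tilde\theta}\|\le CN_0$. The mixed targets therefore have $N\le CN_0$. The parameter $\tilde\theta$ minimizes both the label term and the distillation term of $F$, so $F(\tilde\theta)=F(\hat\theta)$. Applying (1) to both points gives
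$$|G(\hat\theta)-G(\tilde\theta)|\le CN_0^2(\varepsilon_n+N_0^\gamma).$$
By Lemma 3, the right side has expectation $o(1/n)$, and $\mathcal E_n^c$ is negligible. ∎

### B.6 Proof of Theorem 4

We identify an element of $\mathcal H$ with the difference of its two coordinates, so that $r_\theta$ becomes $z-z^*$. Let $W=[w_1,\dots,w_H]$, and let $W^{(2)}$ have columns $w_j\otimes w_j$. Up to nonzero constants, the first and third derivatives of $z$ at $x=0$ are
$$P_1=\sum_jc_jw_j,\qquad P_3=W\operatorname{diag}(c_j)\,(W^{(2)})^\top .$$
Stars denote the corresponding objects of the true $s$-unit network. Differentiating the normal form of Lemma 1 in $x$ gives
$$|P_1-P_1^*|+|P_3-P_3^*|\le C\|r_\theta\|.\tag{15}$$

**Step 1: an immersion.** For any number of units with nonzero coefficients and independent weight vectors, the derivative of $(P_1,P_3)$ is injective. Indeed, suppose that $\dot P_1=0$ and $\dot P_3=0$. Choose vectors $o_i$ with $o_i\cdot w_j=\mathbf 1_{\{i=j\}}$. Then
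$$0=\dot P_3(o_i\otimes o_i)=\dot c_iw_i+c_i\dot w_i+2c_i(\dot w_i\cdot o_i)w_i .$$
So $\dot w_i=\beta_iw_i$ with $\dot c_i+3c_i\beta_i=0$. The equation $\dot P_1=0$ gives $\dot c_i+c_i\beta_i=0$. Thus all variations vanish.

**Step 2: an upper bound on prior mass.** Let $\|r_\theta\|\le t$ with $t$ small. The matrix $P_3^*$ has rank $s$, so by (15) some $s\times s$ minor of $P_3$ is bounded away from zero. By the Cauchy–Binet formula and boundedness of the parameters, there is a set $I$ of $s$ units with
$$\min_{i\in I}|c_i|\ge c,\qquad\sigma_{\min}(W_I)\ge c.\tag{16}$$
If $s=0$, take $I$ empty.

We have $\sigma_{\min}(W^{(2)})\ge\sigma_{\min}(W)^2$. Hence the $(s+1)$th singular value of $P_3$ is at least $\sigma_{\min}(W)^3$ times the $(s+1)$th largest $|c_j|$. By (15) it is also at most $Ct$. Together with (16), this gives
$$\sigma_{\min}(W)^3\max_{j\notin I}|c_j|\le Ct .$$

Put $\varsigma=\sigma_{\min}([W^*,W_{I^c}])$, and fix a matrix $Y$ with $P_3^*Y=W^*$. Then $P_3Y=W^*+O(t)$. Also, $[P_3Y,W_{I^c}]$ equals $W$ times a bounded $H\times H$ matrix. Therefore $\sigma_{\min}(W)\ge c(\varsigma-Ct)$, and
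$$\max_{j\notin I}|c_j|\le Ct/\varsigma^3.\tag{17}$$
When $\varsigma$ is at most a constant times $t$, (17) holds trivially.

Now fix the units outside $I$. By Step 1, the compact set (16) is covered by finitely many patches on which $(P_1,P_3)$ is bi-Lipschitz. So (15) confines the units in $I$ to a set of volume at most $Ct^{s(D+1)}$. Integrating the other coefficients using (17), we obtain
$$\operatorname{vol}\{\|r_\theta\|\le t\}\le Ct^{sD+H}\int\varsigma^{-3(H-s)}\,dW_{I^c}.$$
If $\varsigma\le\epsilon$ and $\epsilon$ is small, then, since $W^*$ has full rank, some column of $W_{I^c}$ is within $C\epsilon$ of the span of the other $H-1$ columns of $[W^*,W_{I^c}]$. This event has volume $O(\epsilon^{D-H+1})$. As $D-H+1>3(H-s)$, the integral is finite.

**Step 3: $\lambda$ and $\kappa$.** Fix $w\in(-R,R)^D$, a sign and a small $\epsilon>0$. Consider the parameters for which

- the first $s$ units are within $\epsilon t$ of the true ones;
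- $(c_{s+1},\dots,c_H)$ is within $\epsilon t$ of $(\pm t,0,\dots,0)$;
- $|w_{s+1}-w|\le\epsilon$.

They have prior mass at least $c_\epsilon t^{sD+H}$. On this set, $r_\theta/t$ is within $C\epsilon$ of $\pm\tanh(w\cdot x)$. With Step 2 and Proposition 1, this gives $2\lambda=sD+H$ and $M=1$. Taking $t=n^{-1/2}$ then shows that $\pm\tanh(w\cdot x)\in\operatorname{supp}\nu$.

These functions span an infinite-dimensional space, because tanh has infinitely many nonzero Taylor coefficients. The convex hull of the cone $\operatorname{supp}\nu$ contains this span. On the other hand, Lemma 1 shows that $T$ is a countable union of Lipschitz images of subsets of $\mathbb R^{d+1}$. It cannot contain a subspace of dimension $d+2$. By Theorem 2(ii), $\kappa>0$.

**Step 4: $\mu$.** If $T$ contains a subspace $V$, then $h(\xi)^2$ is at least the squared norm of $\xi$ restricted to $V$. Thus
$$\mu\ge\tfrac12\dim V.\tag{18}$$
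Arrange the surplus units in $\lfloor(H-s)/2\rfloor$ cancelling pairs, each with a common weight vector and opposite nonzero coefficients. Give a leftover unit coefficient zero. Choose all these parameters in the interior of the box, so that the distinct weight vectors, including the true ones, are independent.

This network computes $z^*$, so the range of its Jacobian lies in $T$. By Step 1, each true unit and each pair contributes $D+1$ independent directions, and a leftover unit contributes one. The total is $sD+H+(D-1)\lfloor(H-s)/2\rfloor$. Apply (18). ∎

### B.7 Proof of Theorem 5

Embed the true network in the teacher, and set to zero all weights from surplus units into the embedded network or the output. This fixes
$$\varrho=d(s)+((L-1)s+1)(H'-s)$$
coordinates, and the teacher computes $z^*$ whatever the other coordinates are. Hence $\{\|r_w\|\le t\}$ has prior mass at least $ct^\varrho$. Proposition 1 gives $2\lambda\le\varrho$, and Theorem 2 gives $\sigma(1)\le\lambda$.

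For the lower bound, let $H_0=\lfloor(H-s)/2\rfloor$. We use Fefferman's (1994) uniqueness theorem: on an open dense set of parameters, two tanh networks that compute the same function differ only by permutations and sign changes of units. By analyticity, agreement on $\mathcal X$ implies agreement everywhere.

It follows that the Jacobian of the width-$H_0$ network has rank $d(H_0)$ at some interior parameter. Otherwise, on an open subset of Fefferman's set where the rank is maximal, the constant rank theorem would give a curve of parameters computing one function.

Place the true network and two copies of this width-$H_0$ network side by side in the student. Give the copies opposite output weights, and set all other connections to zero. The student then computes $z^*$. Varying one copy and the output bias shows that $T$ contains a subspace of dimension $d(H_0)$. Apply (18). ∎

### B.8 Proof of Corollary 2

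The functional $h$ is nonnegative and sublinear. Hence $h^2$ and $\sigma$ are convex, and $\sigma(\alpha)\le(1-\alpha)\mu+\alpha(\lambda-\kappa)$. Sublinearity also gives
$$(1-\alpha)h(\xi)\le h\big((1-\alpha)\xi+\alpha b(\xi)\big)+\alpha\|b(\xi)\| .$$
Take $L^2$ norms at $\alpha=\alpha^*$, and use (14) and $\sigma(\alpha^*)\le\sigma(1)\le\lambda$. This yields $(1-\alpha^*)\sqrt\mu\le2\sqrt\lambda$. ∎

## Appendix C: Limitations

- The expansions hold for a fixed architecture and a fixed BCP. The constants, including $\delta$ and the required sizes of $m$ and $n$, are not effective and are not claimed to be uniform in either. Theorem 4 gives no numerical lower bound on $\kappa$.
- Both models must be analytic and able to represent the BCP. ReLU networks and misspecified students are not covered.
- We analyze the points that training reaches. We do not prove that SGD enters the $\delta$-sublevel set from a random initialization.
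- Theorem 2 uses the exact posterior. Approximate posteriors are covered only by Theorem 1 and Corollary 1.
- The deterministic baseline is maximum likelihood in the student's architecture. Its lower bounds do not apply to early stopping, regularization or model selection.
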